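\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{xspace,microtype,hyperref}

\newcommand{\LTL}{\ensuremath{\mathrm{LTL}}\xspace}
\newcommand{\teamltl}{\ensuremath{\mathrm{TeamLTL}}\xspace}
\newcommand{\hyltl}{\ensuremath{\mathrm{HyperLTL}}\xspace}
\newcommand{\clor}{\varovee}
\newcommand{\tor}{\ensuremath{\mathrm{TeamLTL}^l(\clor)}\xspace}
\newcommand{\ldc}{\ensuremath{\text{left-dc--}\mathrm{TeamLTL}^l({\sim})}\xspace}
\newcommand{\BC}[1]{\mathrm{BC}(\forall^{#1}\mathrm{HyperLTL})}
\newcommand{\PBC}[1]{\mathrm{PBC}(\forall^{#1}\mathrm{HyperLTL})}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\blk}[1]{\langle #1\rangle}

\begin{document}

\title{Definability in Fragments of Asynchronous TeamLTL and in the
Boolean Closures of Universal HyperLTL}
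\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Definability in Asynchronous TeamLTL and Universal HyperLTL}
\institute{}
\maketitle

\begin{abstract}
HyperLTL and asynchronous TeamLTL are two logics for specifying properties of
sets of traces. Under set semantics, TeamLTL with the Boolean disjunction is
known to match the positive Boolean closure of one-variable universal HyperLTL,
and the left-downward closed fragment of TeamLTL with the Boolean negation
matches its Boolean closure. We determine which HyperLTL sentences can be
expressed in these logics, and when this can be decided. A sentence is
expressible in the left-downward closed fragment if and only if its truth in
every team is fixed by a bounded number of traces and is unaffected by pumping a
single trace. For alternation-free sentences the first condition always holds,
expressibility in either team logic is decidable, and a translation can be
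computed. Decidability stops at one variable. For every $\ell\geq2$ it is
undecidable whether a sentence with $\ell+1$ universal quantifiers is equivalent
to a Boolean combination of sentences with $\ell$ universal quantifiers. In
fact, no algorithm separates the sentences for which two quantifiers suffice
from those for which $\ell$ do not, even if arbitrary relations are allowed
under the $\ell$ quantifiers.
\end{abstract}

\section{Introduction}

A specification in linear temporal logic (\LTL)~\cite{Pnueli} is checked against
the executions of a system one at a time. Many requirements, notably those of
information flow security, compare several executions. They are
\emph{hyperproperties} in the sense of Clarkson and Schneider~\cite{CS}, that
is, properties of sets of traces. The logic \hyltl~\cite{HyperLTL} expresses
hyperproperties by quantifying over traces. Each quantifier has a price. The
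standard way to verify a sentence with $k$ universal quantifiers is
\emph{self-composition}~\cite{BDR}, in which an \LTL-formula is checked on the
product of $k$ copies of the system.

Team semantics does without trace quantifiers and evaluates \LTL-formulae
directly on sets of traces. Krebs et al.~\cite{KMVZ} introduced a synchronous and
an asynchronous \teamltl, and showed that the former is incomparable with \hyltl.
Virtema et al.~\cite{VHFKY} translated extensions of the synchronous logic into
hyperlogics. For the asynchronous logic, Kontinen, Sandstr\"om and Virtema
developed a set-based semantics~\cite{KSV23} and then obtained two exact
correspondences~\cite{KSV24}. The extension \tor by the Boolean disjunction has
the expressivity of the positive Boolean combinations of sentences
$\forall\pi.\psi$. The left-downward closed fragment \ldc of the extension by the
Boolean negation has the expressivity of all their Boolean combinations.

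These correspondences do not tell us whether a given \hyltl specification can be
written in one of the team logics, and the answer cannot be read off the syntax.
The sentence
\[
  \forall\pi\forall\pi'.\;
  \G(p_\pi\to\G\neg q_{\pi'})\wedge\G(q_{\pi'}\to\G\neg p_\pi)
\]
compares two traces in lockstep, yet it is equivalent to
$\G\neg p\clor\G\neg q$. On the other hand, we shall see a \hyltl sentence that
is a Boolean disjunction of two trace properties and is expressible in neither
logic. The question also arises with any number of variables. Say that a sentence
has \emph{level at most $\ell$} if it is equivalent to a Boolean combination of
sentences with $\ell$ universal quantifiers. Such a sentence can be verified by a
fixed finite set of \LTL queries to the $\ell$-fold self-composition.
By~\cite{KSV24}, the first level is \ldc.

Some neighbouring problems are understood. Equivalence of alternation-free
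sentences is decidable~\cite{FH}. One can therefore decide whether a universal
sentence is equivalent to a \emph{single} universal sentence with fewer
quantifiers, since identifying variables in all possible ways gives the only
candidate; see~\cite{FHLST} for one quantifier. For Boolean combinations this
argument is not available. Fortin et al.~\cite{FKTZ} proved that membership in
the levels of the quantifier alternation hierarchy is $\Pi^1_1$-complete. Their
reduction starts from \hyltl unsatisfiability, which is decidable for universal
sentences. In automata theory, one can decide whether a relation given by a
synchronous automaton is a finite union of products of regular languages. For
finite words see Carton et al.~\cite{CCG}; for infinite words this is due to
L\"oding and Spinrath~\cite{LS}, on whose method our positive results build.
Finally, Barcel\'o, Figueira and Morvan~\cite{BFM} recently proved that finite
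colourability of automatic graphs is undecidable. Our negative results need a
statement of this kind in a particular form, with first-order colourings on one
side and cliques of all finite sizes on the other. We prove it directly
(Proposition~\ref{prop:graph}), but the undecidability of colourability is their
result.

\textbf{Our contribution.}
We characterise the two team logics inside full \hyltl, in the style of
Sch\"utzenberger's theorem. A sentence is expressible in \ldc exactly when it is
\emph{bounded}, meaning that a bounded number of traces fixes its truth value in
any team, and \emph{non-counting}, meaning that one trace may be pumped while the
others stay as they are. It is expressible in \tor exactly when it is also
downward closed and true in the empty team (Theorem~\ref{thm:char}). For
alternation-free sentences both questions are decidable and the translations are
computable (Theorem~\ref{thm:dec}).

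We then show that the level captured by team semantics is the only decidable one.
For each $\ell\geq2$ we turn a Turing machine into a sentence with $\ell+1$
universal quantifiers whose level is at most $2$ if the machine halts, and
$\ell+1$ otherwise (Theorem~\ref{thm:gap}). Hence the level of a universal
sentence cannot be computed, or even approximated. Together with a reduction for
the prefix $\forall\exists$, this settles the decidability of membership for
every level and every quantifier prefix (Theorem~\ref{thm:class}).

\section{Preliminaries}

Let $\ap$ be a finite non-empty set of propositions and let $\Sigma=2^{\ap}$. A
\emph{trace} is a word $t\in\Sigma^\omega$, and $t[i,\infty]$ is its suffix
starting at position $i$. Traces of the form $uv^\omega$ are \emph{ultimately
periodic}. A \emph{team} is a possibly empty set of traces. We first recall the
team logics of~\cite{KSV23,KSV24}.

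\begin{definition}[\teamltl]
Formulae are built from literals with $\wedge$, $\vee$, $\X$, $\G$ and $\U$. A
\emph{choice} on a team $T$ is a function $f$ from $T$ to the non-empty subsets
of $\N$, and $T[f]=\{t[i,\infty]\mid t\in T,\ i\in f(t)\}$. A literal holds in
$T$ if it holds at the first position of every $t\in T$, and $\wedge$ is
classical. Furthermore,
\begin{itemize}
\item $T\models\varphi\vee\psi$ if $T=T_1\cup T_2$ for some $T_1\models\varphi$
  and $T_2\models\psi$;
\item $T\models\X\varphi$ if $\{t[1,\infty]\mid t\in T\}\models\varphi$;
\item $T\models\G\varphi$ if $T[f]\models\varphi$ for all choices $f$ on $T$;
\item $T\models\varphi\U\psi$ if there is a choice $f$ on $T$ with
  $T[f]\models\psi$ such that $T'=\{t\in T\mid f(t)\neq\{0\}\}$ is empty or
  satisfies $T'[f']\models\varphi$ for all choices $f'<f$ on $T'$.
\end{itemize}
Here $f'<f$ means that every $t\in T'$ satisfies $\min f'(t)\leq\min f(t)$ and,
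if $f(t)$ is finite, $\sup f'(t)<\max f(t)$.
\end{definition}

The logic \tor adds the Boolean disjunction, where $T\models\varphi\clor\psi$ if
$T\models\varphi$ or $T\models\psi$. The logic $\teamltl^l({\sim})$ further adds
the Boolean negation, where $T\models{\sim}\varphi$ if $T\not\models\varphi$. In
its fragment \ldc, the arguments of $\G$ and the left arguments of $\U$ must be
\tor-formulae.

\begin{definition}[\hyltl]
A \hyltl sentence has the form $Q_1\pi_1\cdots Q_k\pi_k.\psi$, where
$Q_i\in\{\forall,\exists\}$ and $\psi$ is an \LTL-formula over the atoms
$p_{\pi_i}$ with $p\in\ap$. In a team $T$ the quantifiers range over $T$. The
formula $\psi$ is evaluated as in \LTL, with $p_\pi$ true at a position if $p$
holds there on the trace assigned to $\pi$.
\end{definition}

By a \emph{sentence} we mean a Boolean combination of \hyltl sentences. Sentences
and team formulae are \emph{equivalent} if they hold in the same teams. A
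sentence is \emph{downward closed} if every subteam of a model is a model.

\begin{definition}[Boolean closures and levels]
For $\ell\geq1$, let $\BC{\ell}$ be the closure of the \hyltl sentences
$\forall\pi_1\cdots\forall\pi_j.\psi$, $1\leq j\leq\ell$, under $\wedge$, $\vee$
and $\neg$. Let $\PBC{\ell}$ be their closure under $\wedge$ and $\vee$. A
sentence is \emph{alternation-free} if it belongs to some $\BC{\ell}$, where we
read $\exists\bar\pi.\psi$ as $\neg\forall\bar\pi.\neg\psi$. Its \emph{level} is
the least $\ell$ such that it has an equivalent in $\BC{\ell}$.

An \emph{$\ell$-ary condition} is a property of teams of the form
$T^\ell\subseteq P$, where $P$ is an arbitrary $\ell$-ary relation on traces.
\end{definition}

When looking for an equivalent of a sentence over $\ap$, nothing is gained by
using further propositions, as these can be replaced by falsity. We use the team
logics only through the following result.

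\begin{theorem}[\cite{KSV24}]\label{thm:ksv}
\tor is equally expressive as $\PBC{1}$, and \ldc is equally expressive as
$\BC{1}$. The translations are effective.
\end{theorem}

We read a tuple of infinite words as one word over the product alphabet. In this
way a relation on traces can be $\omega$-regular or \LTL-definable, and the
\LTL-definable relations are those defined by quantifier-free \hyltl formulae.
Other finite alphabets are coded with one proposition per letter. The next
theorem combines classical results of Sch\"utzenberger, McNaughton and Papert,
Kamp, Thomas, and Perrin; see the survey~\cite{DG}.

\begin{theorem}\label{thm:aper}
For an $\omega$-regular language $L\subseteq\Sigma^\omega$ the following are
equivalent.
\begin{enumerate}
\item $L$ is definable in \LTL.
\item $L$ is definable in first-order logic over $(\N,<)$.
\item There is an $n\geq1$ such that, for all $x,y\in\Sigma^*$, $z\in\Sigma^+$
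  and $t\in\Sigma^\omega$,
  \[
    xz^nt\in L\Leftrightarrow xz^{n+1}t\in L
    \quad\text{and}\quad
    x(z^ny)^\omega\in L\Leftrightarrow x(z^{n+1}y)^\omega\in L.
  \]
\end{enumerate}
These conditions are decidable given a B\"uchi automaton for $L$, and the
translations are effective.
\end{theorem}

The third condition says that the syntactic monoid of $L$ is aperiodic. If it
holds for $n$, it holds for all larger exponents.

We use a few more standard facts. The $\omega$-regular languages are effectively
closed under Boolean operations and projection, and each non-empty one contains
an ultimately periodic word, which can be computed. If $L$ is $\omega$-regular,
then $\{u\$v\mid v\neq\varepsilon,\ uv^\omega\in L\}$ is effectively
regular~\cite{CNP}. A language of finite words is \emph{slender} if its number of
words of each length is bounded by a constant~\cite{PS}. Slenderness of regular
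languages is decidable, see~\cite{LS}.

\section{Characterisation of the Team-Definable Sentences}

In this section we describe the sentences that have an equivalent in \ldc or in
\tor. We begin with the two conditions of the characterisation, and then prove
the propositions that lead to it.

\begin{definition}[Bounded sentences]
A \emph{core} of a team $T$ for a sentence $\varphi$ is a set $W\subseteq T$ such
that all teams $S$ with $W\subseteq S\subseteq T$ agree on $\varphi$. The
sentence is \emph{$K$-bounded} if every team has a core of at most $K$ traces,
and \emph{bounded} if it is $K$-bounded for some $K\in\N$.
\end{definition}

\begin{definition}[Non-counting sentences]
Traces $t$ and $t'$ are \emph{interchangeable} for $\varphi$, written
$t\approx_\varphi t'$, if $S\cup\{t\}$ and $S\cup\{t'\}$ agree on $\varphi$ for
every team $S$. An equivalence relation $\approx$ on traces is
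\emph{non-counting} if there is an $n\geq1$ such that
\begin{equation}\label{eq:pump}
  xz^nt\approx xz^{n+1}t
  \qquad\text{and}\qquad
  x(z^ny)^\omega\approx x(z^{n+1}y)^\omega
\end{equation}
for all $x,y\in\Sigma^*$, $z\in\Sigma^+$ and $t\in\Sigma^\omega$. The sentence
$\varphi$ is \emph{non-counting} if $\approx_\varphi$ is.
\end{definition}

Cores are borrowed from the preservation theorems of Sankaran et
al.~\cite{SAMKC}. The relation $\approx_\varphi$ is a version for teams of the
Myhill--Nerode equivalences used in~\cite{CCG,LS}. Neither of the two conditions
implies the other.

\begin{example}\label{ex:clock}
Let $\mathit{odd}(\pi)$ be $\neg p_\pi\wedge\G(p_\pi\leftrightarrow\X\neg p_\pi)$,
which states that $p$ holds exactly at the odd positions. The sentence
\[
  \forall\pi\forall\pi'.\;\mathit{odd}(\pi)\to\G(q_{\pi'}\to p_\pi)
\]
says that no trace satisfies $\mathit{odd}$ or no trace has $q$ at an even
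position. It is $2$-bounded, and it is a disjunction of two $1$-ary conditions.
It is not non-counting, since for every $n$ the team
$S=\{(\emptyset\{p\})^\omega\}$ distinguishes $\emptyset^n\{q\}\emptyset^\omega$
from $\emptyset^{n+1}\{q\}\emptyset^\omega$.
\end{example}

\begin{example}
The sentence $\forall\pi\exists\pi'.\;\neg p_{\pi'}\U(p_\pi\wedge\neg p_{\pi'})$
holds in a non-empty team exactly when all traces contain $p$ and the positions
of the first occurrences are unbounded. Two traces are interchangeable if both
contain $p$ or neither does, so the sentence is non-counting. It is not bounded,
because it has infinite models but no finite non-empty ones.
\end{example}

\begin{proposition}\label{prop:af}
An alternation-free sentence with $K$ quantifiers in total is $K$-bounded.
\end{proposition}
\begin{proof}
The sentence is a Boolean combination of universal sentences. For each of these
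that fails in $T$, put the traces of one falsifying assignment into $W$. If
$W\subseteq S\subseteq T$, then these universal sentences fail in $S$ as well,
and the others hold in $S$ by downward closure. \qed
\end{proof}

\begin{remark}\label{rem:finite}
For every sentence $\varphi$ and every $j\geq1$, the relation
$\{(t_1,\dots,t_j)\mid\{t_1,\dots,t_j\}\models\varphi\}$ is effectively
\LTL-definable. It suffices to replace each quantifier by a conjunction or a
disjunction over the $j$ traces.
\end{remark}

\begin{proposition}\label{prop:classes}
Let $\varphi$ be a $K$-bounded sentence.
\begin{enumerate}
\item Teams that meet the same classes of $\approx_\varphi$ agree on $\varphi$.
\item The relation $\approx_\varphi$ is $\omega$-regular, and an automaton for it
  can be computed from $\varphi$ and $K$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $T$ and $T'$ meet the same classes, and choose finite cores $W$ and
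$W'$ of them. Add to $W$ one trace of $T$ from each class met by $W'$, and add to
$W'$ one trace of $T'$ from each class met by $W$. The resulting finite teams $V$
and $V'$ meet the same classes, and they agree on $\varphi$ with $T$ and $T'$,
respectively. If $t\in S$ and $t\approx_\varphi t'$, then $S=S\cup\{t\}$ agrees
with $S\cup\{t'\}$. Adding traces one at a time, we see that both $V$ and $V'$
agree with $V\cup V'$. This proves the first claim.

For the second claim, suppose that $S\cup\{t\}$ and $S\cup\{t'\}$ disagree on
$\varphi$. Let $W$ and $W'$ be cores of these teams of size at most $K$, and put
$S_0=S\cap(W\cup W')$. Then $W\subseteq S_0\cup\{t\}\subseteq S\cup\{t\}$, and
likewise for $W'$ and $t'$. Hence $S_0\cup\{t\}$ and $S_0\cup\{t'\}$ disagree.
Thus $t\not\approx_\varphi t'$ holds if and only if there are $j\leq2K$ traces
$s_1,\dots,s_j$ such that $\{s_1,\dots,s_j,t\}$ and $\{s_1,\dots,s_j,t'\}$
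disagree. By Remark~\ref{rem:finite}, this is a finite union of projections of
\LTL-definable relations. \qed
\end{proof}

The main step is to show that the identities~\eqref{eq:pump} leave only finitely
many classes. We need the following form of the known structure of slender
regular languages~\cite{PS}.

\begin{lemma}\label{lem:slender}
If a regular language $L$ is not slender, then there are words $x,y,z,w,r$ with
$|y|=|w|>0$, $yz\neq zw$ and $xy^*zw^*r\subseteq L$.
\end{lemma}
\begin{proof}
Take a deterministic automaton for $L$ with $N$ states. For each state $p$ on a
cycle, fix a non-empty word $y_p$ leading from $p$ to $p$. By taking powers we
may assume that these words have equal length. The run on a word of $L$ of length
at least $N$ visits a state on a cycle. Cut the word as $xzr$ at the first and
the last such visit, and let $p$ and $q$ be the states there. No state outside
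the cycles is visited twice, so $|x|,|r|\leq N$. Clearly
$xy_p^*zy_q^*r\subseteq L$.

Suppose that $y_pz=zy_q$ for every such word. Then $y_p^iz=zy_q^i$ for all $i$,
so $z$ is a prefix of $y_p^\omega$. As $x$ determines $p$, the word $xzr$ is
determined by $x$, $r$ and its length. There are finitely many choices of $x$ and
$r$, so $L$ is slender. \qed
\end{proof}

The first part of the next proposition is due to L\"oding and Spinrath~\cite{LS}.
We go through their construction because the second part relies on it.

\begin{proposition}\label{prop:index}
Let $\approx$ be an $\omega$-regular equivalence relation on $\Sigma^\omega$.
\begin{enumerate}
\item It is decidable whether $\approx$ has finitely many classes. If it does,
  one can compute a B\"uchi automaton and an ultimately periodic member for each
  class.
\item If $\approx$ is non-counting, then it has finitely many classes.
\end{enumerate}
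\end{proposition}
\begin{proof}
A word $u\$v$ with $u\in\Sigma^*$ and $v\in\Sigma^+$ \emph{denotes} the trace
$uv^\omega$, and its \emph{shape} is $(|u|,|v|)$. Call two such words
\emph{similar} if they have the same shape and denote equivalent traces.
By~\cite{CNP}, applied to $\approx$ as a language over $\Sigma\times\Sigma$,
similarity is recognised by a finite automaton reading both words in parallel.
The set $D$ of the lexicographically least words of the similarity classes is
therefore effectively regular. Splitting an automaton for $D$ at the letter $\$$,
we can write $D$ as a finite union $\bigcup_iU_i\$V_i$, where all $U_i$ and $V_i$
are regular and non-empty. By construction,
\begin{equation}\label{eq:rep}
  \text{distinct words of $D$ of the same shape denote inequivalent traces.}
\end{equation}

We claim that $\approx$ has finitely many classes if and only if all $U_i$ and
$V_i$ are slender. If one of them is not slender, then $D$ has arbitrarily many
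words of a common shape, and \eqref{eq:rep} gives infinitely many classes. If all
are slender, then the number of words of $D$ of each shape is at most some
constant $B$. Any finitely many ultimately periodic traces can be denoted by
words of one shape, so the ultimately periodic traces lie in at most $B$ classes.
The class of an ultimately periodic trace is effectively $\omega$-regular. Hence
the complement of the union of these classes is $\omega$-regular and contains no
ultimately periodic trace, so it is empty. This proves the claim, and with it the
decidability. If there are finitely many classes, we find them by repeatedly
picking an ultimately periodic trace outside the classes found so far.

For the second part, let $\approx$ satisfy~\eqref{eq:pump} with exponent $n$, and
suppose that a language $L$ among the $U_i$ and $V_i$ is not slender. With the
words of Lemma~\ref{lem:slender}, put
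\[
  e_0=xy^nzw^nr,\qquad e_1=xy^{n+1}zw^nr,\qquad e_2=xy^nzw^{n+1}r.
\]
The words $e_1$ and $e_2$ belong to $L$ and have the same length. They are
distinct, because $yz\neq zw$.

If $L=U_i$, fix $v\in V_i$. The first identity of~\eqref{eq:pump} gives
$e_1v^\omega\approx e_0v^\omega\approx e_2v^\omega$, which
contradicts~\eqref{eq:rep}. If $L=V_i$, fix $u\in U_i$ and note that
\[
  ue_0^\omega=ux(y^nzw^nrx)^\omega=uxy^nz(w^nrxy^nz)^\omega.
\]
Applying the second identity to these two expressions gives
$ue_1^\omega\approx ue_0^\omega\approx ue_2^\omega$, which again
contradicts~\eqref{eq:rep}. So all $U_i$ and $V_i$ are slender. \qed
\end{proof}

We can now prove the characterisation. It puts no restriction on the quantifiers
of the sentence.

\begin{theorem}\label{thm:char}
For every sentence $\varphi$ the following are equivalent.
\begin{enumerate}
\item $\varphi$ is equivalent to a formula of \ldc.
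\item $\varphi$ is bounded and non-counting.
\item $\varphi$ is bounded, and $\approx_\varphi$ has finitely many classes, each
  of them \LTL-definable.
\end{enumerate}
Moreover, $\varphi$ is equivalent to a formula of \tor if and only if it
satisfies these conditions, is downward closed, and holds in the empty team.
\end{theorem}
\begin{proof}
Assume (1). By Theorem~\ref{thm:ksv}, $\varphi$ is equivalent to a Boolean
combination of sentences $\forall\pi.\alpha_i(\pi)$ with \LTL-formulae
$\alpha_i$. It is bounded by Proposition~\ref{prop:af}. Traces that satisfy the
same $\alpha_i$ are interchangeable. Hence \eqref{eq:pump} holds with the largest
of the exponents that Theorem~\ref{thm:aper} provides for the $\alpha_i$. This
gives (2).

Assume (2). By Propositions~\ref{prop:classes} and~\ref{prop:index}, the relation
$\approx_\varphi$ has finitely many classes, and they are $\omega$-regular.
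By~\eqref{eq:pump}, each class satisfies the third condition of
Theorem~\ref{thm:aper}. This gives (3).

Assume (3), and let $\alpha_C$ define the class $C$. By
Proposition~\ref{prop:classes} there is a family $\mathcal F$ of sets of classes
such that $T\models\varphi$ if and only if the set of classes met by $T$ belongs
to $\mathcal F$. Thus $\varphi$ is equivalent to
\begin{equation}\label{eq:nf}
  \bigvee_{Y\in\mathcal F}
  \Bigl(\bigl(\forall\pi.\bigvee_{C\in Y}\alpha_C(\pi)\bigr)
  \wedge\bigwedge_{C\in Y}\exists\pi.\alpha_C(\pi)\Bigr),
\end{equation}
where an empty disjunction is read as a contradiction. This sentence is in
$\BC{1}$, and Theorem~\ref{thm:ksv} gives (1).

Every sentence of $\PBC{1}$ is downward closed and holds in the empty team.
Conversely, if $\varphi$ has these two properties and satisfies (3), then
$\mathcal F$ is non-empty and closed under subsets. The existential conjuncts
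of~\eqref{eq:nf} can then be omitted, which leaves a sentence of $\PBC{1}$. The
last claim now follows from Theorem~\ref{thm:ksv}. \qed
\end{proof}

\begin{theorem}\label{thm:dec}
An alternation-free sentence is expressible in \ldc if and only if it is
non-counting. For alternation-free sentences, expressibility in \ldc and
expressibility in \tor are decidable, and an equivalent team formula can be
computed when there is one.
\end{theorem}
\begin{proof}
The first claim follows from Proposition~\ref{prop:af} and
Theorem~\ref{thm:char}. Given $\varphi$, compute an automaton for
$\approx_\varphi$ by Propositions~\ref{prop:af} and~\ref{prop:classes}. Use
Proposition~\ref{prop:index} to test whether there are finitely many classes and,
if so, to compute each class $C$ with an ultimately periodic member $t_C$. Then
test the classes for \LTL-definability by Theorem~\ref{thm:aper}. This decides
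condition (3) of Theorem~\ref{thm:char}, and in the positive case it yields the
formulae $\alpha_C$.

A set $Y$ of classes belongs to $\mathcal F$ if and only if
$\{t_C\mid C\in Y\}\models\varphi$. This is immediate to check for $Y=\emptyset$,
and decidable by Remark~\ref{rem:finite} otherwise. So we can
compute~\eqref{eq:nf}. Finally, $\varphi$ is downward closed and true in the
empty team exactly when $\mathcal F$ is closed under subsets and non-empty.
Theorem~\ref{thm:ksv} provides the team formulae. \qed
\end{proof}

The same argument applies if we do not require the trace properties to be
\LTL-definable. By Example~\ref{ex:clock}, this gives a strictly larger class of
sentences.

\begin{corollary}\label{cor:unary}
It is decidable whether an alternation-free sentence is equivalent to a finite
Boolean combination of $1$-ary conditions.
\end{corollary}
\begin{proof}
If $\varphi$ is a Boolean combination of conditions $T\subseteq P_i$, then traces
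that lie in the same sets $P_i$ are interchangeable, so $\approx_\varphi$ has
finitely many classes. The converse follows from Proposition~\ref{prop:classes}
as in~\eqref{eq:nf}. Now apply Proposition~\ref{prop:index}. \qed
\end{proof}

\section{Undecidability of the Higher Levels}

In this section we show that Theorem~\ref{thm:dec} and Corollary~\ref{cor:unary}
have no analogue for two or more variables. The idea is to write a sentence whose
models are labelled cliques of a graph. If the graph has a definable finite
colouring, then the colour of a vertex identifies it within a clique, and no
quantifiers are needed to compare vertices. If the graph has arbitrarily large
cliques, then Ramsey's theorem shows that no quantifier can be saved.

Throughout, $M$ is a deterministic Turing machine with one tape, infinite to the
right. It is started on the blank tape and never leaves the tape on the left. We
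first construct the graph; compare the undecidability of colourability
in~\cite{BFM}.

\begin{proposition}\label{prop:graph}
From $M$ one can compute an alphabet $\Lambda$ and \LTL-definitions of a set
$V\subseteq\Lambda^\omega$ and a relation $R\subseteq V\times V$ with the
following properties.
\begin{enumerate}
\item If $M$ halts, there are $m\in\N$ and $\rho\colon V\to\{0,\dots,m\}$ such
  that every $\rho^{-1}(a)$ is \LTL-definable and $R(x,y)$ implies
  $\rho(x)<\rho(y)$.
\item If $M$ does not halt, then for every $n$ there are distinct ultimately
  periodic $x_1,\dots,x_n\in V$ with $R(x_i,x_j)$ for all $i<j$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $M$ have states $Q$, initial state $q_0$, tape alphabet $\Gamma$ and blank
$\square$. A \emph{configuration} is a finite word over
$\Delta=\Gamma\cup(Q\times\Gamma)$ with exactly one letter from $Q\times\Gamma$.
Write $c\vdash d$ if $c$ and $d$ are configurations of the same length and one
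step of $M$ turns $c$ into $d$. Put
\[
  C_0=(q_0,\square)\square^*,\qquad
  C_{a+1}=\{d\mid c\vdash d\text{ for some }c\in C_a\}.
\]
If $M$ makes at least $a$ steps, then $C_a=\gamma_a\square^*$, where $\gamma_a$
describes, after step $a$, the cells visited so far. Otherwise $C_a$ is empty.

Let $\Lambda=\Delta\cup\{\#,\bullet\}$. We write $\blk{c}$ for $\#c\#$, and
$\blk{C}$ for $\{\blk{c}\mid c\in C\}$. A \emph{segment} of $x\in\Lambda^\omega$
is a maximal interval $I$ of positions not carrying $\bullet$, provided that it
is finite and non-empty. We write $x[I]$ for the factor of $x$ on an interval
$I$. Let $V$ be the set of words $x$ that have a segment $I$ with
$x[I]\in\blk{C_0}^+$. For $x,y\in V$, let $R(x,y)$ hold if every segment $I$ of
$x$ contains a segment $J$ of $y$ such that, for some $r\geq1$,
\begin{equation}\label{eq:edge}
  x[J]=\blk{c_1}\cdots\blk{c_r},\quad y[J]=\blk{d_1}\cdots\blk{d_r},\quad
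  c_i\vdash d_i\text{ for all }i.
\end{equation}
These conditions are first-order definable. Segments, and maximal factors over
$\Delta$, are specified by their endpoints. The placement of the letters $\#$ is
a local condition. The relation $c\vdash d$ says that each word has one head and
that each letter of $d$ follows by the transition table from the letters of $c$
at distance at most one. Theorem~\ref{thm:aper} thus gives \LTL-definitions of
$V$ and $R$.

Suppose that $M$ halts after $m$ steps. For $x\in V$, let $\rho(x)$ be the
largest $a\leq m$ such that $x$ has a segment $I$ with $x[I]\in\blk{C_a}^+$. As
$C_a=\gamma_a\square^*$, the sets $\rho^{-1}(a)$ are first-order definable, and
hence \LTL-definable. Let $R(x,y)$, let $I$ witness $\rho(x)=a$, and take
$J\subseteq I$ as in~\eqref{eq:edge}. Each $c_i$ is enclosed by two letters $\#$,
so it is one of the configurations that make up $x[I]$. Hence $c_i\in C_a$ and
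$d_i\in C_{a+1}$. It follows that $a+1\leq m$ and $\rho(y)\geq a+1$.

Suppose that $M$ does not halt, and let $n\geq1$. Choose configurations
$c_0\vdash c_1\vdash\dots\vdash c_{n-1}$ of a common length $L$ with
$c_0\in C_0$. The word $x_j$ consists of $2^n$ blocks of length $L+2$, followed
by $\bullet^\omega$. The blocks are indexed by the strings
$\sigma=\sigma_1\cdots\sigma_n\in\{0,1\}^n$ in lexicographic order. Block
$\sigma$ of $x_j$ is
\[
  \bullet^{L+2}\ \text{ if }\sigma_j=0,\qquad
  \blk{c_{\sigma_1+\dots+\sigma_{j-1}}}\ \text{ if }\sigma_j=1.
\]
For $n=3$ the blocks are as follows, where a dot stands for $\bullet^{L+2}$.
\[
\setlength{\arraycolsep}{5pt}
\begin{array}{c|cccccccc}
 &000&001&010&011&100&101&110&111\\\hline
x_1&\cdot&\cdot&\cdot&\cdot&\blk{c_0}&\blk{c_0}&\blk{c_0}&\blk{c_0}\\
x_2&\cdot&\cdot&\blk{c_0}&\blk{c_0}&\cdot&\cdot&\blk{c_1}&\blk{c_1}\\
x_3&\cdot&\blk{c_0}&\cdot&\blk{c_1}&\cdot&\blk{c_1}&\cdot&\blk{c_2}
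\end{array}
\]
The word $x_j$ has exactly one segment for each $\tau\in\{0,1\}^{j-1}$. This
segment consists of the blocks whose index begins with $\tau1$, and each of them
is $\blk{c_a}$, where $a$ is the number of ones in $\tau$. The words $x_j$ are
distinct, as they have different numbers of segments. Taking $\tau=0^{j-1}$ shows
that $x_j\in V$.

Let $i<j$, and consider the segment of $x_i$ given by a string
$\tau\in\{0,1\}^{i-1}$ with $a$ ones. It contains the segment of $x_j$ given by
$\tau10^{j-i-1}$. On the latter, all blocks of $x_i$ are $\blk{c_a}$ and all
blocks of $x_j$ are $\blk{c_{a+1}}$. Hence $R(x_i,x_j)$. \qed
\end{proof}

\begin{theorem}\label{thm:gap}
Given $M$ and $\ell\geq2$, one can compute a \hyltl sentence $\varphi_{M,\ell}$
with prefix $\forall^{\ell+1}$ such that the following hold.
\begin{enumerate}
\item If $M$ halts, then $\varphi_{M,\ell}$ is equivalent to a sentence of
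  $\PBC{2}$.
\item If $M$ does not halt, then $\varphi_{M,\ell}$ is not equivalent to any
  finite Boolean combination of $\ell$-ary conditions. In particular, it has no
  equivalent in $\BC{\ell}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Lambda$, $V$ and $R$ from Proposition~\ref{prop:graph}. For a
\emph{vertex} $x\in V$ and a \emph{label} $j\in\{0,\dots,\ell\}$, let $(x,j)$ be
the trace that codes the word over $\Lambda\times\{0,\dots,\ell\}$ with
components $x$ and $j^\omega$. The sentence $\varphi_{M,\ell}$ states the
following.
\begin{enumerate}
\item[(A)] Any two traces of the team have the form $(x,j)$ and $(y,j')$ with
  $x,y\in V$, where $x=y$ or $R(x,y)$ or $R(y,x)$.
\item[(B)] There is no $x\in V$ such that the team contains all of
  $(x,0),\dots,(x,\ell)$.
\end{enumerate}
Condition (A) takes two universal quantifiers and (B) takes $\ell+1$, so their
conjunction can be written with the prefix $\forall^{\ell+1}$.

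Suppose that $M$ halts, and take $m$ and $\rho$ from
Proposition~\ref{prop:graph}. Let the \LTL-formula $\beta_{a,j}$ define the set
of traces $(x,j)$ with $\rho(x)=a$. In a team satisfying (A), distinct vertices
have distinct values of $\rho$. In such a team, (B) therefore fails if and only
if there is an $a$ such that each of $\beta_{a,0},\dots,\beta_{a,\ell}$ holds on
some trace. So $\varphi_{M,\ell}$ is equivalent to the conjunction of (A) and
\[
  \bigwedge_{a=0}^{m}\ \bigvee_{j=0}^{\ell}\ \forall\pi.\neg\beta_{a,j}(\pi),
\]
which is a sentence of $\PBC{2}$.

Suppose that $M$ does not halt, and let $P_1,\dots,P_k$ be arbitrary $\ell$-ary
relations on traces. We construct two teams that satisfy the same conditions
$T^\ell\subseteq P_i$ but disagree on $\varphi_{M,\ell}$. Put $h=\ell(\ell+1)$.
Take the vertices $x_1,\dots,x_n$ of Proposition~\ref{prop:graph}. For each
$d\leq\ell$, colour every increasing $d$-tuple of these vertices by recording,
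for every way of forming an $\ell$-tuple of traces from its entries and the
labels, which of the $P_i$ contain that tuple. The number of colours does not
depend on $n$. If $n$ is large enough, then $\ell$ applications of the finite
Ramsey theorem give a subsequence $y_0,\dots,y_{h-1}$ that is homogeneous for all
these colourings. This means that, for each $i$, whether
\begin{equation}\label{eq:tuple}
  \bigl((y_{s_1},j_1),\dots,(y_{s_\ell},j_\ell)\bigr)
\end{equation}
belongs to $P_i$ depends only on the labels $j_1,\dots,j_\ell$ and on the
relations $<$ and $=$ among the indices $s_1,\dots,s_\ell$. Define
\begin{align*}
  T_1&=\{(y_s,j)\mid 0\leq s<h,\ 0\leq j\leq\ell\},\\
  T_0&=\{(y_s,j)\in T_1\mid j\not\equiv s\pmod{\ell+1}\}.
\end{align*}
Both teams satisfy (A). Every vertex lacks a label in $T_0$ and has all labels in
$T_1$. Hence $T_0\models\varphi_{M,\ell}$ and $T_1\not\models\varphi_{M,\ell}$.

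Since $T_0\subseteq T_1$, the condition $T_1^\ell\subseteq P_i$ implies
$T_0^\ell\subseteq P_i$. Conversely, assume $T_0^\ell\subseteq P_i$ and consider
a tuple~\eqref{eq:tuple} from $T_1$. There are $\ell+1$ labels, so some label
$j^*$ does not occur in it. Let $s'_0<\dots<s'_{d-1}$ be its distinct indices, so
that $d\leq\ell$. Replace each $s'_r$ by $r(\ell+1)+j^*$, which is less than $h$,
and keep the labels. All new indices are congruent to $j^*$, so the new tuple is
from $T_0$ and belongs to $P_i$. The replacement preserves $<$ and $=$ among the
indices, so the original tuple belongs to $P_i$ too. Thus
$T_1^\ell\subseteq P_i$.

Consequently no Boolean combination of the conditions $T^\ell\subseteq P_i$
distinguishes $T_0$ from $T_1$. \qed
\end{proof}

The teams $T_0$ and $T_1$ are finite sets of ultimately periodic traces. The
theorem therefore remains true if equivalence is only required on the trace sets
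of finite Kripke structures, with several initial states allowed.

\begin{corollary}\label{cor:re}
Let $k>\ell\geq2$. It is $\Sigma^0_1$-complete to decide whether a \hyltl
sentence with prefix $\forall^k$ has an equivalent in $\BC{\ell}$. The same holds
for $\PBC{\ell}$.
\end{corollary}
\begin{proof}
Hardness follows from Theorem~\ref{thm:gap}, after adding vacuous universal
quantifiers. For the upper bound, enumerate the candidates $\psi$ and test each
for equivalence with the input $\varphi$. The sentence
$\varphi\leftrightarrow\psi$ is $K$-bounded for a $K$ given by
Proposition~\ref{prop:af}. It is thus valid if and only if it holds in all teams
of at most $K$ traces, and this is decidable by Remark~\ref{rem:finite}. \qed
\end{proof}

\begin{corollary}\label{cor:approx}
Let $g\colon\N\to\N$ be any function. No algorithm computes, from every universal
\hyltl sentence, a number $b$ with $\lambda\leq b\leq g(\lambda)$, where
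$\lambda$ is the level of the sentence.
\end{corollary}
\begin{proof}
Fix $\ell=\max\{2,g(1),g(2)\}$. On the input $\varphi_{M,\ell}$, such an
algorithm would return a number $b\leq\ell$ if and only if $M$ halts. \qed
\end{proof}

It remains to consider inputs with quantifier alternation. Here even the first
level is undecidable. As in~\cite{FKTZ}, the cause is the undecidability of
satisfiability~\cite{FH}, and we give a short reduction that uses only the prefix
$\forall\exists$.

\begin{proposition}\label{prop:ae}
From $M$ one can compute a \hyltl sentence $\chi_M$ with prefix $\forall\exists$
that has no finite non-empty model, and that has a non-empty model if and only if
$M$ does not halt.
\end{proposition}
\begin{proof}
We let traces code triples $(c,i,n)$. Here $c$ is a configuration written out on
the whole infinite tape, and the numbers $i\leq n$ are each marked by a
proposition that holds at exactly one position. Let $\mathit{next}(\pi,\pi')$
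state that $\pi$ and $\pi'$ code triples $(c,i,n)$ and $(c',i',n')$ such that
either
\begin{itemize}
\item $i<n$, $c'$ is the successor of $c$, $i'=i+1$ and $n'=n$, or
\item $i=n$, $c'$ is the initial configuration, $i'=0$ and $n'=n+1$.
\end{itemize}
This relation is first-order definable, and hence \LTL-definable. Put
$\chi_M=\forall\pi\exists\pi'.\mathit{next}(\pi,\pi')$.

A non-empty model contains an infinite $\mathit{next}$-chain, and every such
chain is a model. The pair $(n,i)$ increases lexicographically along a chain, so
non-empty models are infinite. An infinite chain simulates the first $n$ steps of
$M$ for all large $n$, so it can exist only if $M$ does not halt. In that case
the chain starting from the initial configuration with $i=n=0$ is infinite. \qed
\end{proof}

\begin{theorem}\label{thm:class}
Let $\ell\geq1$ and let $\mathbf Q\in\{\forall,\exists\}^+$. The problem of
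whether a given \hyltl sentence with prefix $\mathbf Q$ has an equivalent in
$\BC{\ell}$ is decidable if and only if
\begin{enumerate}
\item $\mathbf Q$ contains only one kind of quantifier, and
\item $\ell=1$ or $|\mathbf Q|\leq\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\mathbf Q$ contains only one kind of quantifier. If
$|\mathbf Q|\leq\ell$, the answer is always positive. If $\ell=1$, the problem is
decidable by Theorems~\ref{thm:ksv} and~\ref{thm:dec}. If $|\mathbf Q|>\ell\geq2$,
it is undecidable by Corollary~\ref{cor:re}; for existential prefixes we use that
$\BC{\ell}$ is closed under negation.

Suppose that $\mathbf Q$ contains both kinds of quantifier. Adding vacuous
quantifiers to $\chi_M$, or to the prenex form of $\neg\chi_M$, gives a sentence
$\theta$ with prefix $\mathbf Q$. This does not change the truth value in any
non-empty team. If $M$ halts, then all non-empty teams agree on $\theta$. Since
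emptiness is defined by $\forall\pi.\,p_\pi\wedge\neg p_\pi$, the sentence
$\theta$ then has an equivalent in $\BC{1}$. If $M$ does not halt, then some
infinite team disagrees on $\theta$ with all its finite non-empty subteams, and
so has no finite core. By Proposition~\ref{prop:af}, $\theta$ then has no
equivalent in $\BC{\ell}$. \qed
\end{proof}

\section{Conclusion}

We have identified the \hyltl sentences that are expressible in \ldc as the
bounded non-counting ones, and those expressible in \tor as the ones that are in
addition downward closed and true in the empty team. For alternation-free
sentences the characterisation is effective. Among the classes $\BC{\ell}$, the
one that corresponds to asynchronous team semantics is the only one with a
decidable membership problem for universal sentences, and the same is true of the
classes $\PBC{\ell}$. In terms of self-composition, one can decide whether a
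universal specification reduces to finitely many \LTL queries to the system
itself, but not whether it reduces to finitely many queries to the product of two
copies.

We have not determined the exact complexity of the problems in
Theorem~\ref{thm:dec}. Our results also concern only the left-downward closed
fragment, and they do not settle whether expressibility of an alternation-free
sentence in the full logic $\teamltl^l({\sim})$ is decidable. A further question
is whether Theorem~\ref{thm:gap} holds for sentences whose quantifier-free part
is a safety formula.

\end{document}
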